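# Detection and Reconstruction Thresholds for the Coagulation-Fragmentation Duality of Composed Subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing subordinators produces a fine and a coarse family of jumps, each coarse jump being a sum of fine ones. This mechanism underlies Pitman's coagulation-fragmentation duality and its multi-group extension by James. We erase the record of which fine jump belongs to which coarse jump, and ask whether the coupling can still be detected or reconstructed. All subordinators are driftless and have Lévy densities of infinite mass.

In Pitman's duality between $\mathrm{PD}(\alpha,\theta)$ and $\mathrm{PD}(\beta,\theta)$, with $0\le\beta<\alpha<1$, the joint law of the two mass partitions is absolutely continuous with respect to the product of its marginals if $\alpha^2>\beta(1+\beta)$, and singular otherwise. For two or more generalized gamma groups of positive index on a common clock, the corresponding dichotomy, conditional on the group totals, is decided by an integral test on the clock. In the stable case the threshold moves to $\alpha^2=\beta(1+\alpha)$.

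For one group with Lévy density asymptotic to $\vartheta/s$ at zero, an entropy criterion selects a finite core of species. Everything outside the core can be reconstructed exactly. The whole system can be reconstructed if and only if the core is a single species.

## 1. Introduction

The two-parameter Poisson-Dirichlet laws of Pitman and Yor [17] are linked by the duality of Pitman [16, Theorem 12]. A $\mathrm{PD}(\alpha,\theta)$ mass partition can be merged into a $\mathrm{PD}(\beta,\theta)$ partition, and an independent splitting of the merged masses undoes this operation in law. The merging can be realized by composing subordinators [2]. Building on the hierarchical species sampling model of [10], James [9] extends the construction to general subordinators and to $J$ groups that share one clock. His system has four components: the fine partitions, the coarse partitions, the coagulator and the fragmenting partitions.

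In [9] the duality is read as a regrouping of one cloud of points. The fine and coarse partitions, however, are only lists of numbers, and the regrouping is stored in the other two components. How much of it survives in the two lists? Each coarse mass is exactly a sum of fine masses, so the lists satisfy infinitely many linear identities, and one might expect these to reveal the coupling. We show that this depends on the subordinators, and we locate the transitions.

1. **A detection threshold in Pitman's duality.** The coupled pair of mass partitions can be told from an independent pair without error if and only if $\alpha^2\le\beta(1+\beta)$. See Theorem 2.1 and Corollary 2.1.

2. **A different threshold for several groups.** For $J\ge2$ generalized gamma groups with smallest index $\alpha>0$, error-free detection given the totals is possible if and only if $\int_0^1\lambda^{\alpha/(1+\alpha)}\tau_0(\lambda)\,d\lambda=\infty$. Here $\tau_0$ is the Lévy density of the clock. A coupling can therefore be undetectable in each group and detectable in any two. See Theorem 2.2.

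3. **A reconstruction threshold.** For one gamma-like group we identify the species whose fine jumps can be recovered. Only the species with the largest clock jumps can fail. See Theorem 2.3.

### 1.1. The Two Ends of the Coupled System

Let $\sigma_0,\dots,\sigma_J$ be independent driftless subordinators with Lévy densities $\tau_0,\dots,\tau_J$, each of infinite total mass. Let $\lambda_1>\lambda_2>\cdots$ be the jumps of the clock $\sigma_0$ on $[0,1]$, and put $T=\sum_l\lambda_l$. We call the index $l$ a *species*.

Let $\xi_{j,l}$ be the point process of jumps that $\sigma_j$ makes during the clock jump $\lambda_l$. Given $\lambda=(\lambda_l)$, these *clouds* are independent Poisson processes with intensities $\lambda_l\tau_j$. Write $|\xi|$ for the sum of the points of $\xi$, and set $z_{j,l}=|\xi_{j,l}|$ and $\mathbf z_l=(z_{1,l},\dots,z_{J,l})$. The fine and coarse ends of the system are

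$$F=(F_1,\dots,F_J),\quad F_j=\sum_l\xi_{j,l},\qquad\text{and}\qquad Z=\sum_l\delta_{\mathbf z_l}.$$

Neither records the indices $l$. Both determine the vector $S$ of group totals $S_j=|F_j|=\sum_lz_{j,l}$.

Normalizing $F$ and $Z$ gives the fine and coarse mass partitions $\mathbf P_j$ and $\mathbf V_j$ of [9, Section 3.2]. Normalizing $\lambda$ and the clouds gives the coagulator and the fragmenting partitions. When $J=1$ we drop the index $j$.

### 1.2. Where the Detection Thresholds Come From

The following count is only a guide to the proofs. Take $\sigma_1$ stable of index $\alpha$ and $\sigma_0$ stable of index $\beta/\alpha$. At scale $z$ there are about $z^{-\alpha}$ fine jumps and $z^{-\beta}$ coarse jumps. Chance agreements between the two lists therefore stop at relative precision $x\approx z^{\alpha+\beta}$.

A coarse jump agrees with its own largest fragment to precision $x$ with probability of order $x^{\alpha-\beta}$. This leaves about $z^{\alpha^2-\beta^2-\beta}$ agreements that chance does not explain. A second group gives an estimate of each $\lambda_l$. It thus indicates which species to examine, and this moves the threshold.

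The main work is to show that when these tests fail, all tests fail.

### 1.3. Earlier Work

The papers [8, 9, 16] compute the joint law of the two partitions of a finite sample, in which the nesting is observed. We know of no earlier result that decides absolute continuity for the pair of mass partitions, or that recovers the regrouping from them.

The closest result concerns a single random sub-sum. Arratia [1] considered the sum of a fair-coin subset of a Poisson process with intensity $\theta\,ds/s$ on $(0,1)$, conditionally on the points. Peres, Simon and Solomyak [14] proved that this law is absolutely continuous exactly when $\theta\log2>1$. Our Lemma 7.3 is a many-colour form of their absolute continuity statement. Its bookkeeping resembles the flags of Ford, Green and Koukoulopoulos [5]. The unconditional law of such sums is studied in [3].

Related questions in other settings include planted number partitioning [11], the recovery of a time change from an observed path [6], and singularity thresholds for perturbed lattices [15]. A criterion that ranges over set partitions, as ours does in Section 7, governs multi-view planted matching [19].

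### 1.4. Outline

Section 2 states the results. Section 3 bounds the information that the fine jumps carry about one species. Sections 4 and 5 prove the two halves of the detection theorems, and Section 6 specializes them to Pitman's duality. Section 7 treats reconstruction.

## 2. Detection and Reconstruction in the Coupled System

### 2.1. Detection

The two ends share $S$, so we compare the coupled system with one in which they share nothing else. Let $F^\circ$ be drawn from the conditional law of $F$ given $S$, conditionally independently of the system. Write $\mathcal L$ for law. We call the duality

- *hidden* if $\mathcal L(F,Z)\ll\mathcal L(F^\circ,Z)$;
- *visible* if $\mathcal L(F,Z)\perp\mathcal L(F^\circ,Z)$.

Put $\rho_\alpha(s)=\alpha s^{-1-\alpha}/\Gamma(1-\alpha)$. A subordinator is *generalized gamma of index* $\alpha\in(0,1)$ if its Lévy density is $ce^{-\zeta s}\rho_\alpha(s)$ with $c>0$ and $\zeta\ge0$.

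**Theorem 2.1 (One Group).** *Let $J=1$ and $0<\beta<\alpha<1$, and let $\sigma_1$ be generalized gamma of index $\alpha$. Suppose that $\lambda^{1+\beta/\alpha}\tau_0(\lambda)$ lies between two positive constants on each bounded interval $(0,d]$. Then the duality is hidden if $\alpha^2>\beta(1+\beta)$, and visible otherwise.*

**Theorem 2.2 (Several Groups).** *Let $\sigma_1,\dots,\sigma_J$ be generalized gamma with indices $\alpha_j\in(0,1)$, and put $\alpha=\min_j\alpha_j$. If*

$$\int_0^1\lambda^{\alpha/(1+\alpha)}\tau_0(\lambda)\,d\lambda<\infty,\tag{2.1}$$

*then the duality is hidden, for every $J\ge1$. If the integral diverges and $J\ge2$, the duality is visible.*

**Corollary 2.1 (Pitman's Duality).** *Let $0\le\beta<\alpha<1$ and $\theta>-\beta$. Let $\mathbf V\sim\mathrm{PD}(\beta,\theta)$, and obtain $\mathbf P\sim\mathrm{PD}(\alpha,\theta)$ by splitting its masses with independent $\mathrm{PD}(\alpha,-\beta)$ partitions. Then $\mathcal L(\mathbf P,\mathbf V)$ is absolutely continuous with respect to $\mathcal L(\mathbf P)\otimes\mathcal L(\mathbf V)$ if $\alpha^2>\beta(1+\beta)$, and singular otherwise. For $\beta>0$, the same dichotomy holds for every input law $\mathcal L(\mathbf V)\ll\mathrm{PD}(\beta,0)$.*

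The last sentence covers the stable Poisson-Kingman dualities of [8] and [9, Section 4].

**Remark 2.1 (A Second Group Changes the Answer).** Let every group be stable of index $\alpha$, and let the clock be stable of index $\beta/\alpha$. Then (2.1) reads $\alpha^2>\beta(1+\alpha)$. In the range

$$\beta(1+\beta)<\alpha^2\le\beta(1+\alpha),$$

the duality is hidden in each single group and visible in any two. An example is $\alpha=1/2$, $\beta=1/5$.

**Remark 2.2 (The Bolthausen-Sznitman Coalescent).** The ranked frequencies of this coalescent at times $0<s<t$ form the pair in Corollary 2.1 with $\alpha=e^{-s}$, $\beta=e^{-t}$ and $\theta=0$ [16]. Their joint law has a density with respect to the product of the marginals exactly when $e^{-2s}>e^{-t}+e^{-2t}$.

### 2.2. Reconstruction

Let $J=1$ and suppose that

$$s\,\tau_1(s)\longrightarrow\vartheta\in[0,\infty]\qquad(s\downarrow0).\tag{2.2}$$

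Gamma subordinators have $0<\vartheta<\infty$, while generalized gamma subordinators of positive index have $\vartheta=\infty$.

Write $[m]=\{1,\dots,m\}$ and $\lambda_B=\sum_{l\in B}\lambda_l$. For $\vartheta<\infty$ and a finite nonempty set $B$ of species, define

$$\Phi(B)=\vartheta\sum_{l\in B}\lambda_l\log\frac{\lambda_B}{\lambda_l}-(|B|-1).\tag{2.3}$$

Let $\kappa$ be the maximizer of $m\mapsto\Phi([m])$. It exists and is unique almost surely, as shown in Section 7.1. We call $[\kappa]$ the *core*. Let $s_1>s_2>\cdots$ be the points of $F$, and let $x_k$ be the species of $s_k$.

**Theorem 2.3 (Reconstruction Outside the Core).** *Assume $J=1$ and (2.2).*

1. *If $\vartheta<\infty$, then $\kappa$ and $(\lambda_l,\xi_l)_{l>\kappa}$ are almost surely equal to measurable functions of $(F,Z)$. On $\{\kappa=1\}$, the pair $(F,Z)$ therefore determines all four components.*

2. *Fix $m\ge2$. Let $E_m=\{\kappa=m\}$ if $\vartheta<\infty$, and let $E_m$ be the whole space if $\vartheta=\infty$. On $E_m$, the conditional law of $(\lambda_1,\dots,\lambda_{m-1})$ given $(F,Z)$ has a Lebesgue density. Moreover, let $\mathcal G$ be generated by $F$, $\lambda$, $(z_l)_{l\ge1}$ and $(\xi_l)_{l>m}$. For $l\le m$, as $k\to\infty$,*
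$$\mathbb P(x_k=l\mid\mathcal G)-\frac{\lambda_l}{\lambda_{[m]}}\mathbb 1_{\{x_k\le m\}}\longrightarrow0\quad\text{in probability on }E_m.$$

3. *If $\vartheta<\infty$, the duality is visible.*

Thus the coagulator and the regrouping are recovered exactly when $\kappa=1$. Inside a larger core, the coarse masses asymptotically do not help to assign a small fine jump to its species.

**Remark 2.3 (Dependence on Time).** Let $0<\vartheta<\infty$. We have $\Phi([m])\le\vartheta T\log m-(m-1)$, so $\kappa=1$ whenever $\vartheta T\le1/\log2$. If $\lambda_m\ge\varepsilon$, then $\Phi([m])\ge\vartheta\varepsilon m\log m-(m-1)$. Hence both $\kappa=1$ and $\kappa\ge2$ have positive probability.

Now run the clock on $[0,t]$, as in [9, Section 6]. The condition $\kappa=1$ says that no set of species has $\Phi>0$, and new species cannot restore it once it fails. So there is a random time $t_*\in(0,\infty)$ such that, for each fixed $t$, full reconstruction holds on $\{t<t_*\}$ and fails on $\{t>t_*\}$.

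**Remark 2.4 (Scope).** The theorems concern exact jump sizes and make no claim about finite samples of counts. For one generalized gamma group and a clock outside the class of Theorem 2.1, we have only the sufficient condition (2.1).

### 2.3. Tools and Reductions

We use the Mecke formula and the marking theorem [12]. Each $\sigma_j(b)$, $b>0$, has a density [18, Theorem 27.7]. By the law of large numbers, a Poisson process with intensity $b\tau_j$ determines $b$. In particular, $F$ determines $T$.

Let $\Pi_b$ be the law of $J$ independent Poisson processes with intensities $b\tau_1,\dots,b\tau_J$. Then $\mathcal L(F\mid\lambda)=\Pi_T$. Put

$$\mathbb M=\int_0^\infty\Pi_b\,e^{-b}\,db.$$

Every mixture of the $\Pi_b$ whose mixing law has a density is absolutely continuous with respect to $\mathbb M$.

We write $\mathrm D$ for relative entropy and $\mathrm I$ for mutual information. We use the chain rule, the data processing inequality, and continuity of $\mathrm I$ along increasing $\sigma$-fields [7]. Finite mutual information implies that the joint law is absolutely continuous with respect to the product of its marginals.

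We also use Wu's inequality [20, Theorem 1.1]. If $N$ is a Poisson process with intensity $\nu$ and $G=G(N)>0$ is integrable, then

$$\mathbb E[G\log G]-\mathbb EG\,\log\mathbb EG\le\mathbb E\int\Psi\big(G(N+\delta_z),G(N)\big)\,\nu(dz),\tag{2.4}$$

where $\Psi(a,b)=a\log(a/b)-a+b$. The inequality extends to $G\ge0$, because $\Psi(a+\varepsilon,b+\varepsilon)\le\Psi(a,b)$.

**Lemma 2.1.**

1. *Suppose that $Z$ is a measurable function of $(Y,S)$, and that $\mathcal L(F,Y)\ll\mathbb M\otimes Q$ for some $\sigma$-finite measure $Q$. Then the duality is hidden.*
2. *Being hidden and being visible are both preserved when the law of the system is multiplied by a strictly positive density $w(F)$.*

*Proof.* For part 1, take $Q$ to be a probability measure, and let $Q_s$ be its image under the given function at $S=s$. Then $\mathcal L(Z\mid F)$ has a density $h(F,\cdot)$ with respect to $Q_S$. Hence $\mathcal L(Z\mid S)$ has density $\bar h(S,\cdot)=\mathbb E[h(F,\cdot)\mid S]$. Since $\bar h(S,Z)>0$ almost surely, $h/\bar h$ is the required density.

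For part 2, the new law of $(F^\circ,Z)$ has the strictly positive density $w(F^\circ)\,\mathbb E[w\mid Z]/\mathbb E[w\mid S]$ with respect to the old one. ∎

Passing from stable to generalized gamma groups multiplies the law of the system by $\exp(cT-\sum_j\zeta_jS_j)$ for a constant $c$. This is a function of $F$. A constant factor in $\tau_j$ is removed by rescaling group $j$. **In Sections 3–5 we may therefore assume that $\tau_j=\rho_{\alpha_j}$ for $j\ge1$.**

## 3. The Information Carried About One Species

Fix $\alpha\in(0,1)$. Write $\rho=\rho_\alpha$ and $\gamma=\alpha/(1+\alpha)$. Let $f_t(x)=t^{-1/\alpha}f(xt^{-1/\alpha})$ be the density of the stable subordinator at time $t$.

The function $f$ is smooth on $\mathbb R$, vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Its series expansion [4, Section XVII.6] gives

$$f(x)+|f'(x)|\le C(1+x)^{-1-\alpha}\quad(x\ge0),\qquad f(x)\ge cx^{-1-\alpha}\quad(x\ge1).\tag{3.1}$$

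In particular, $f_t(x)\le Ctx^{-1-\alpha}$ for all $t,x>0$. The positive constants $c$ and $C$ may change from line to line.

**Lemma 3.1 (Variance of the Conditional Density).** *Let $F$ be a Poisson process with intensity $b\rho$. Let $0<\lambda<b$ and $p=\lambda/b$, and retain each point independently with probability $p$. Given $F$, the sum of the retained points has a continuous density $\mu_{F,p}$, and $\mathbb E\mu_{F,p}(z)=f_\lambda(z)$. If $p\le1/2$, then for $z>0$,*

$$\operatorname{Var}\mu_{F,p}(z)\le Cp\,\lambda^{-2/\alpha}\big(1+z\lambda^{-1/\alpha}\big)^{-1-\alpha},$$

*where $C$ depends only on $\alpha$.*

*Proof.* By scaling we may take $\lambda=1$. Thin $F$ twice, independently. The two sums are $X_0+X_1$ and $X_0+X_2$, where $X_0$ comes from the points retained both times. The three variables are independent, with $X_0\sim f_p$ and $X_1,X_2\sim f_{1-p}$.

The conditional characteristic function $\hat\mu$ therefore satisfies $\mathbb E|\hat\mu(u)|^2=|\hat f_{1-p}(u)|^2$. By Minkowski's inequality, $\int|\hat\mu(u)|\,du$ has a finite second moment. So a continuous density $\mu$ exists, and $\sup\mu$ is square integrable.

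It follows that $\mathbb E\mu(x)$ and $\mathbb E[\mu(x)\mu(x')]$ are the continuous densities of one sum and of the pair of sums. The latter equals $\mathbb E[f_{1-p}(x-X_0)f_{1-p}(x'-X_0)]$. Hence

$$\operatorname{Var}\mu(x)=\operatorname{Var}f_{1-p}(x-X_0)\le\mathbb E\big[(f_{1-p}(x-X_0)-f_{1-p}(x))^2\big].$$

Let $p\le1/2$. We have $\mathbb E\min(1,X_0)\le C\,\mathbb E(1-e^{-X_0})\le Cp$. Since $f_{1-p}$ is bounded and Lipschitz, uniformly in $p$, the variance is at most $Cp$. This settles $x\le2$.

Let $x>2$. On $\{X_0\le x/2\}$, the difference is at most $Cx^{-1-\alpha}\min(1,X_0)$ in absolute value, by (3.1). The event $\{X_0>x/2\}$ contributes at most

$$2\|f_{1-p}\|_2^2\sup_{y>x/2}f_p(y)+2f_{1-p}(x)^2\,\mathbb P(X_0>1)\le Cpx^{-1-\alpha}.\qquad∎$$

We convert moments into entropy as follows. If $X\ge0$, $\mathbb EX=1$ and $1<r\le2$, then

$$\mathbb E[X\log X]\le\frac{\log\mathbb EX^r}{r-1}\le\frac{\log(1+\mathbb E|X-1|^r)}{r-1}.\tag{3.2}$$

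The first step is Jensen's inequality under the measure $X\,d\mathbb P$. The second uses $(1+y)^r\le1+ry+|y|^r$ for $y\ge-1$.

**Lemma 3.2 (One Cloud Inside a Larger Cloud).** *Let $\eta$ and $\xi$ be independent Poisson processes with intensities $b\rho$ and $\lambda\rho$, where $\lambda\le b$. Then*

$$\mathrm I(|\xi|\,;\eta+\xi)\le C(\lambda/b)^{\gamma}.$$

*Proof.* Take $\lambda=1$ and $p=1/(1+b)\le1/2$. Given $\eta+\xi$, the process $\xi$ is a $p$-thinning of it. Let $v(x)$ be the variance in Lemma 3.1. By (3.2) with $r=2$, the information is at most

$$\int_0^\infty f(x)\log\big(1+v(x)/f(x)^2\big)\,dx.$$

On $(0,1)$ the integrand is at most $\sqrt{v(x)}\le C\sqrt p\le Cp^\gamma$, because $\log(1+y^2)\le y$ and $\gamma<1/2$. By (3.1), the rest of the integral is at most

$$C\int_0^\infty x^{-1-\alpha}\log(1+Cpx^{1+\alpha})\,dx=C'p^{\gamma}.\qquad∎$$

## 4. The Hidden Regime

In both proofs the cloud of the first species conceals the other clouds. We never condition on its sum, which is recovered at the end from $S$.

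### 4.1. Sufficiency of the Integral Test

Assume (2.1). Then $\sum_l\lambda_l^\gamma<\infty$ almost surely. Condition on $\lambda$ and fix a group $j$. The clouds are independent, so the chain rule and data processing give

$$\begin{aligned}\mathrm I\big((z_{j,l})_{l\ge2};F_j\big)&=\sum_{l\ge2}\mathrm I\big(z_{j,l};\,F_j,(z_{j,i})_{2\le i<l}\big)\\&\le\sum_{l\ge2}\mathrm I\big(z_{j,l};\,\xi_{j,1}+\xi_{j,l},(\xi_{j,i})_{i\ne1,l}\big)\\&=\sum_{l\ge2}\mathrm I\big(z_{j,l};\,\xi_{j,1}+\xi_{j,l}\big).\end{aligned}$$

By Lemma 3.2 and $\alpha_j\ge\alpha$, this is at most $C\sum_l(\lambda_l/\lambda_1)^\gamma$, which is finite. The groups are independent given $\lambda$, so

$$\mathcal L\big(F,(\mathbf z_l)_{l\ge2}\mid\lambda\big)\ll\Pi_T\otimes\mathcal L\big((\mathbf z_l)_{l\ge2}\mid(\lambda_l)_{l\ge2}\big).$$

Given $(\lambda_l)_{l\ge2}$, the jump $\lambda_1$ has a density, and hence so does $T$. Integrating over $\lambda_1$ gives $\mathcal L(F,Y)\ll\mathbb M\otimes\mathcal L(Y)$ for $Y=(\lambda_l,\mathbf z_l)_{l\ge2}$. Since $\mathbf z_1=S-\sum_{l\ge2}\mathbf z_l$, Lemma 2.1 applies. This proves the first assertion of Theorem 2.2. ∎

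### 4.2. One Group with an Unobserved Clock

Assume the hypotheses of Theorem 2.1, with $\alpha^2-\beta^2>\beta$. Conditioning on $\lambda$ would give only the smaller range (2.1), so we average over the clock jumps before estimating.

**Step 1: Conditioning.** Condition on $\lambda_2=d$. Constants may now depend on $d$. The jump $\lambda_1$ has a density on $(d,\infty)$, and $(\lambda_l)_{l\ge3}$ is an independent Poisson process with intensity $\tau_0$ on $(0,d)$. Put

$$F'=\sum_{l\ge3}\xi_l,\qquad Z'=\sum_{l\ge3}\delta_{z_l}.$$

Then $Z'$ is a Poisson process with intensity $\nu(z)=\int_0^df_\lambda(z)\tau_0(\lambda)\,d\lambda$. By (3.1), $f_\lambda(z)\asymp\lambda z^{-1-\alpha}$ for $\lambda\le z^\alpha$, and $f_\lambda\le C\lambda^{-1/\alpha}$ always. Therefore

$$\nu(z)\asymp z^{-1-\beta}\quad(z\le d^{1/\alpha}),\qquad\nu(z)\asymp z^{-1-\alpha}\quad(z>d^{1/\alpha}).\tag{4.1}$$

Disintegrate the intensity of the clouds according to their sum:

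$$\int_0^d\Pi_\lambda\,\tau_0(\lambda)\,d\lambda=\int_0^\infty K_z\,\nu(z)\,dz.$$

Given $Z'$, the clouds are independent, and the cloud with sum $z$ has law $K_z$.

For now, replace $\xi_1$ by an independent cloud $\eta$ with law

$$\mathbb M_g=\int\Pi_b\,g(b)\,db,\qquad g(b)=\tfrac12(b-d)_+^2\,e^{-(b-d)}.$$

We write $*$ for independent superposition.

**Step 2: Adding one species.** Put $D(z)=\mathrm D(\mathbb M_g*K_z\,\|\,\mathbb M_g)$. We claim that

$$\int_0^\infty D(z)\,\nu(z)\,dz<\infty.\tag{4.2}$$

In this step $F$ denotes a sample from $\mathbb M_g$, and $b=b(F)$ is its intensity parameter. For $\lambda<d$ put

$$R_\lambda=\frac{g(b-\lambda)}{g(b)}=e^\lambda\Big(1-\frac{\lambda}{b-d}\Big)_+^2.$$

Then $\mathbb ER_\lambda=1$ and $R_\lambda\le e^d$. Also $R_\lambda=0$ unless $\lambda/b\le1/2$. Since $\mathbb E(b-d)^{-2}<\infty$, we have $\mathbb E(R_\lambda-1)^2\le C\lambda^2$.

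Adding a cloud with law $\Pi_\lambda$ to $\eta$ shifts the intensity parameter by $\lambda$. Given the union, the added cloud is a $(\lambda/b)$-thinning of it. So for almost every $z$, the law $\mathbb M_g*K_z$ has density $M_F(z)/\nu(z)$ with respect to $\mathbb M_g$, where

$$M_F(z)=\int_0^dR_\lambda\,\mu_{F,\lambda/b}(z)\,\tau_0(\lambda)\,d\lambda.$$

Fix $z$. Set $\omega=(1+z\lambda^{-1/\alpha})^{-1-\alpha}$ and

$$\Delta_\lambda=R_\lambda\mu_{F,\lambda/b}(z)-f_\lambda(z)=R_\lambda\big(\mu_{F,\lambda/b}(z)-f_\lambda(z)\big)+(R_\lambda-1)f_\lambda(z).$$

Apply Lemma 3.1 given $b$, noting that $\lambda/b\le\lambda/d$. Together with (3.1), this yields

$$\mathbb E|\Delta_\lambda|\le2f_\lambda(z)\le C\lambda^{-1/\alpha}\omega,\qquad\mathbb E\Delta_\lambda^2\le C\lambda^{1-2/\alpha}\omega.$$

The assumption $\alpha^2-\beta^2>\beta$ allows us to choose $\varepsilon$ with

$$\frac{\beta}{\alpha+\beta}<\varepsilon<\min\Big(\alpha-\beta,\frac12\Big).\tag{4.3}$$

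Let $r=1/(1-\varepsilon)\in(1,2)$. Hölder's inequality gives $\mathbb E|\Delta_\lambda|^r\le(\mathbb E|\Delta_\lambda|)^{2-r}(\mathbb E\Delta_\lambda^2)^{r-1}$, so

$$\|\Delta_\lambda\|_r\le C\lambda^{\varepsilon-1/\alpha}\omega^{1-\varepsilon}.$$

By Minkowski's inequality and the substitution $\lambda=z^\alpha u$,

$$\|M_F(z)-\nu(z)\|_r\le Cz^{\alpha\varepsilon-1-\beta}\int_0^\infty u^{\varepsilon-(1+\beta)/\alpha}\big(1+u^{-1/\alpha}\big)^{-(1+\alpha)(1-\varepsilon)}\,\frac{du}{u}.$$

The integral converges at infinity. Near zero it behaves as $\int u^{(\alpha-\beta-\varepsilon)/\alpha}\,du/u$, which converges by the upper bound in (4.3).

Now apply (3.2) to $M_F(z)/\nu(z)$ and use (4.1). We obtain

$$D(z)\le Cz^{\alpha(r-1)}\quad(z\le d^{1/\alpha}),\qquad D(z)\le C\log(2+z)\quad(z>d^{1/\alpha}).$$

The lower bound in (4.3) says exactly that $\alpha(r-1)>\beta$. This proves (4.2).

**Step 3: Adding all the small species.** For $a>0$, let $Z_a$ be the restriction of $Z'$ to $(a,\infty)$. Let $F_a$ be the union of the finitely many corresponding clouds.

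For a finite configuration $N$, let $K_N$ be the superposition of the laws $K_z$ over $z\in N$. By Step 2 and induction, $\mathbb M_g*K_N$ has a density $L(N,\cdot)$ with respect to $\mathbb M_g$, for almost every $N$. Apply (2.4) to $N\mapsto L(N,F)$ and integrate over $F$ against $\mathbb M_g$. This gives

$$\mathrm I(Z_a;\eta+F_a)\le\mathbb E\int_a^\infty\mathrm D\big(\mathbb M_g*K_z*K_{Z_a}\,\big\|\,\mathbb M_g*K_{Z_a}\big)\,\nu(z)\,dz\le\int_0^\infty D(z)\,\nu(z)\,dz.$$

The last step is data processing.

The process $F'-F_a$ is independent of $(Z_a,\eta+F_a)$, so the same bound holds for $\mathrm I(Z_a;\eta+F')$. Letting $a\downarrow0$ gives $\mathrm I(Z';\eta+F')<\infty$. Since $\mathcal L(\eta+F')\ll\mathbb M$, it follows that

$$\mathcal L(\eta+F',Z')\ll\mathbb M\otimes\mathcal L(Z').\tag{4.4}$$

**Step 4: Restoring the first two species.** We have $\mathcal L(\xi_1)\ll\mathbb M_g$, and $\xi_1$ is independent of $(F',Z')$. So (4.4) holds with $\xi_1$ in place of $\eta$.

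The cloud $\xi_2$ is independent of $(\xi_1,F',Z')$. If $\eta'\sim\mathbb M$ is independent of $\xi_2$, then Lemma 3.1 gives $\mathcal L(\eta'+\xi_2,z_2)\ll\mathbb M\otimes\mathrm{Leb}$. Hence

$$\mathcal L(F,z_2,Z'\mid\lambda_2)\ll\mathbb M\otimes\mathrm{Leb}\otimes\mathcal L(Z'\mid\lambda_2),$$

where $F$ is again the fine end of the system. Lemma 2.1 with $Y=(\lambda_2,z_2,Z')$ shows that the duality is hidden. ∎

## 5. The Visible Regime

Let group 1 have the smallest index $\alpha$, and keep the notation of Section 3. A *window rule* assigns measurably to each vector $\mathbf z$ a compact interval $W(\mathbf z)\subset(0,\infty)$, possibly empty.

**Lemma 5.1 (Detection by Coincidences).** *Suppose that, almost surely, $\sum_l\rho(W(\mathbf z_l))<\infty$ and $F_1$ meets $W(\mathbf z_l)$ for infinitely many $l$. Then the duality is visible.*

*Proof.* Let $T^\circ$ be the intensity parameter of $F^\circ$. Given $(T^\circ,Z)$, the process $F_1^\circ$ is Poisson with intensity $T^\circ\rho$, conditioned to have sum $S_1$. By the Mecke formula, its mean density is

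$$T^\circ\rho(s)\,\frac{f_{T^\circ}(S_1-s)}{f_{T^\circ}(S_1)}\le C(T^\circ,S_1)\,\rho(s).$$

By Borel-Cantelli, $F_1^\circ$ meets only finitely many of the windows. This event separates the two laws. ∎

### 5.1. One Group

Assume the hypotheses of Theorem 2.1, with $\alpha^2-\beta^2\le\beta$. Define the increasing function

$$y(z)=z^{1+\alpha+\beta}\big(\log(1/z)\big)^{-1/(\alpha-\beta)},\qquad0<z<1.$$

Choose $z_0<1$ such that $y(z)\le z/2$ on $(0,z_0)$. Set $W(z)=[z-y(z),z]$ for $z<z_0$, and $W(z)=\emptyset$ otherwise.

Only finitely many species have $\lambda_l>1$. For the others, (4.1) with $d=1$ gives

$$\mathbb E\sum_{\lambda_l\le1}\rho(W(z_l))\le C\int_0^{z_0}z^{-2-\alpha-\beta}y(z)\,dz=C\int_0^{z_0}\frac{dz}{z(\log(1/z))^{1/(\alpha-\beta)}}<\infty.$$

Call a species *good* if its cloud has a point $s<z_0/2$ such that the other points sum to at most $y(s)$. Such a point is unique. It lies in $W(z_l)$, because $y$ is increasing.

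The number of good species is Poisson distributed. By the Mecke formula, its mean is

$$\int_0^{z_0/2}\rho(s)\int_0^\infty\lambda\,\mathbb P\big(\sigma_1(\lambda)\le y(s)\big)\,\tau_0(\lambda)\,d\lambda\,ds.$$

Restricting to $\lambda\le y(s)^\alpha$ bounds this below by

$$c\int_0^{z_0/2}s^{-1-\alpha}y(s)^{\alpha-\beta}\,ds=c\int_0^{z_0/2}\frac{s^{\alpha^2-\beta^2-\beta}}{s\log(1/s)}\,ds=\infty.$$

Lemma 5.1 applies. This completes the proof of Theorem 2.1, including the critical case. ∎

### 5.2. Several Groups

Let $J\ge2$, and suppose that $G(x)=\int_x^1\lambda^\gamma\tau_0(\lambda)\,d\lambda\to\infty$ as $x\downarrow0$. We estimate $\lambda_l$ by

$$v_l=z_{2,l}^{\alpha_2}=\lambda_l\chi_l.$$

The $\chi_l$ are i.i.d. copies of $\sigma_2(1)^{\alpha_2}$, independent of $\lambda$ and of group 1. They have all negative moments. For $0<x\le1$ put

$$A(x)=\mathbb E\sum_l\lambda_lv_l^{\gamma-1}\mathbb 1_{\{x\le v_l\le1,\ \lambda_l\le v_l\}},\qquad A^*(x)=\mathbb E\sum_l\lambda_lv_l^{\gamma-1}\mathbb 1_{\{x\le v_l\le1,\ \lambda_l\le1\}}.$$

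Both functions are finite, continuous and nonincreasing. The terms with $x\le\lambda_l\le1/2$ and $1\le\chi_l\le2$ show that $A(x)\ge cG(x)-C$.

Every term of $A^*-A$ has $x\le\lambda_l\le1$, so $A^*(x)-A(x)\le\mathbb E[\chi_1^{\gamma-1}]\,G(x)$. Hence

$$A(0+)=\infty,\qquad1+A^*\le C(1+A).\tag{5.1}$$

For $v\le1$ define

$$a(v)=2\,(1+A(v))^{1/\alpha}\,v^{1/(\alpha(1+\alpha))}\ \ge\ 2v^{1/\alpha}.$$

Set $W(\mathbf z_l)=[z_{1,l}-v_l^{1/\alpha},z_{1,l}]$ if $v_l\le1$ and $z_{1,l}\ge a(v_l)$. Otherwise the window is empty. Given $\lambda_l=\lambda$ and $v_l=v\le1$, the mean of $\rho(W(\mathbf z_l))$ is at most

$$C\int_{a(v)}^\infty v^{1/\alpha}z^{-1-\alpha}\,\lambda z^{-1-\alpha}\,dz\le C\lambda v^{\gamma-1}(1+A(v))^{-2}.$$

By (5.1), the expected sum over the species with $\lambda_l\le1$ is at most $C\int(1+A^*)^{-2}\,|dA^*|$, which is finite.

Now call a species *good* if $\lambda_l\le v_l\le1$ and $\xi_{1,l}$ has a point of size at least $a(v_l)$, with the other points summing to at most $v_l^{1/\alpha}$. This point is unique and lies in the window. Given $\lambda_l=\lambda$ and $v_l=v$ with $\lambda\le v\le1$, the Mecke formula shows that the species is good with probability at least

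$$c\lambda\,a(v)^{-\alpha}\ge c\lambda v^{\gamma-1}(1+A(v))^{-1}.$$

The number of good species is therefore Poisson with mean at least $c\int(1+A)^{-1}\,|dA|=\infty$. Lemma 5.1 completes the proof of Theorem 2.2. ∎

## 6. The Two-Parameter Poisson-Dirichlet Case

*Proof of Corollary 2.1.* First let $\beta>0$ and $\theta=0$. Take $\tau_1=\rho_\alpha$ and $\tau_0=\rho_{\beta/\alpha}$. Let $\mathbf P$, $\mathbf V$ and $\mathbf P^\circ$ be the ranked points of $F$, $Z$ and $F^\circ$, divided by $S$.

By scaling, $S=T^{1/\alpha}S'$, where $(\mathbf P,S')$ is independent of $\lambda$ and $\mathbf P\sim\mathrm{PD}(\alpha,0)$. So $\mathbf V$ is the coagulation of $\mathbf P$ by the independent $\mathrm{PD}(\beta/\alpha,0)$ partition $\lambda/T$. By [16, Theorem 12], the pair $(\mathbf P,\mathbf V)$ has the law in the corollary.

Since $T$ has a strictly positive density, $\mathcal L(\mathbf P\mid S)$ is equivalent to $\mathcal L(\mathbf P)$. Hence $\mathcal L(\mathbf P^\circ,\mathbf V)$ is equivalent to $\mathcal L(\mathbf P)\otimes\mathcal L(\mathbf V)$.

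Also $l\,V_l^\beta\to S^{-\beta}/\Gamma(1-\beta)$, so $\mathbf V$ determines $S$. The normalization therefore loses no information under either law, and Theorem 2.1 gives the dichotomy.

Next let $\mathcal L(\mathbf V)\ll\mathrm{PD}(\beta,0)$. This includes every $\mathrm{PD}(\beta,\theta)$ [17, Proposition 14]. The splitting kernel is unchanged. So the joint law and both marginals are absolutely continuous with respect to their versions for $\theta=0$, and singularity is inherited. Absolute continuity is inherited too, because a law dominated by a product measure is dominated by the product of its own marginals.

Finally let $\beta=0$. Take $\tau_0(\lambda)=(\theta/\alpha)\lambda^{-1}e^{-\lambda}$ and $\tau_1(s)=e^{-s}\rho_\alpha(s)$. By [17, Proposition 21], $\mathbf P\sim\mathrm{PD}(\alpha,\theta)$ is independent of $S$. The partition $\lambda/T\sim\mathrm{PD}(0,\theta/\alpha)$ is independent of $T$, and hence of $\mathbf P$. So $(\mathbf P,\mathbf V)$ is again Pitman's pair, while $\mathbf P^\circ$ and $\mathbf V$ are independent. Condition (2.1) holds, and Theorem 2.2 applies. ∎

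## 7. Reconstruction of the Regrouping

Throughout this section $J=1$ and (2.2) holds. We write $H(q)$ for the Shannon entropy of a probability vector, and $e_1,\dots,e_m$ for the coordinate vectors of $\mathbb R^m$.

Suppose $\vartheta<\infty$, and let $t_1>t_2>\cdots$ be a Poisson process with intensity $b\tau_1$. It has $(\vartheta b+o(1))\log(1/s)$ points above $s$. Therefore, almost surely, for every $c>\vartheta b$,

$$\sum_{k>n}t_k\le e^{-n/c}\quad\text{for all large }n.\tag{7.1}$$

### 7.1. The Structure of the Core

Let $\vartheta<\infty$. For a partition of a finite set $B$ into $n\ge2$ parts $B_i$,

$$\Phi(B)-\sum_i\Phi(B_i)=\vartheta\lambda_B\,H\big((\lambda_{B_i}/\lambda_B)_i\big)-(n-1).\tag{7.2}$$

Almost surely none of these numbers is zero. Indeed, any finite set of the $\lambda_l$ has a joint density, and the first term on the right is homogeneous of degree one.

Singletons have $\Phi=0$, so (7.2) shows that the values $\Phi([m])$ are distinct. They tend to $-\infty$, because $\Phi([m])\le\vartheta T\log m-m+1$. Thus $\kappa$ is well defined.

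Call $B$ *fused* if (7.2) is positive for every partition of $B$ into at least two parts.

**Lemma 7.1.** *The core is fused, and it contains every fused set with at least two elements.*

*Proof.* If $\vartheta=0$, then $\kappa=1$ and only singletons are fused. Let $\vartheta>0$. For $|B|\ge2$, the sum in (2.3) is strictly increasing in each $\lambda_l$. Hence

$$\Phi(B)<\Phi([\kappa])\quad\text{whenever }|B|\ge2\text{ and }B\ne[\kappa].\tag{7.3}$$

If $\Phi(B)>0$, then $\vartheta\lambda_B>(|B|-1)/\log|B|\ge1/\log2$. For two disjoint sets with positive $\Phi$, formula (7.2) and the same monotonicity give

$$\Phi(B\cup B')>\Phi(B)+\Phi(B')+1.\tag{7.4}$$

Suppose $\kappa\ge2$, so that $\Phi([\kappa])>0$. Partition the core into at least two parts. If at most one part has positive $\Phi$, then (7.3) gives $\sum_i\Phi(B_i)<\Phi([\kappa])$. Otherwise the same inequality follows by merging the positive parts with (7.4). So the core is fused.

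Now let $B$ be fused with $|B|\ge2$. Then $\Phi(B)>0$, so $\kappa\ge2$, and $B$ meets $[\kappa]$ by (7.4). Up to a constant and an additive set function, $\Phi(B)$ equals $\vartheta\lambda_B\log\lambda_B$. Convexity therefore gives

$$\Phi(B\cup[\kappa])-\Phi([\kappa])\ge\Phi(B)-\Phi(B\cap[\kappa]).$$

If $B\not\subset[\kappa]$, the right side is positive, as one sees by partitioning $B$ into $B\cap[\kappa]$ and singletons. This contradicts (7.3). ∎

### 7.2. Recovery Outside the Core

**Lemma 7.2 (No Rival of Low Entropy).** *Let $\vartheta<\infty$ and $m\ge2$. Superpose independent Poisson processes with intensities $b_1\tau_1,\dots,b_m\tau_1$, and put $b=\sum_ib_i$. Let $x_k\in[m]$ be the colour of the $k$-th largest point. Call $y\in[m]^{\mathbb N}$ sparse if it has limiting frequencies $q$ with $\vartheta bH(q)<m-1$. Almost surely, no sparse colouring $y$ has both of the following properties:*

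- *it has the same colour sums as $x$;*
- *the graph on $[m]$ with edges $\{x_k,y_k\}$, $k\ge1$, is connected.*

*Proof.* Let $\omega$ be a configuration satisfying (7.1). Its vectors of colour sums lie in the hyperplane of vectors with total $|\omega|$.

Take positive rationals $c>\vartheta b$ and $h$ with $ch<m-1$. At most $(n+1)^me^{nh}$ words of length $n$ have empirical entropy at most $h$. Each gives a vector of colour sums of the first $n$ points. Let $\mathcal N_n(c,h)$ be the set of points of the hyperplane within distance $e^{-n/c}$ of one of these vectors. Its $(m-1)$-dimensional volume tends to zero. So

$$\mathcal N(\omega)=\bigcup_{c,h}\liminf_n\mathcal N_n(c,h)$$

is a null set. It depends measurably on $\omega$, and it contains the sums of every sparse colouring of $\omega$.

Suppose $y$ has both properties. Choose points $u_1,\dots,u_{m-1}$ whose colour pairs $(a_i,a_i')$ under $(x,y)$ form a spanning tree. Delete these points. Let $\omega$ be the remaining configuration and $\mathbf w$ its vector of $x$-sums. The restriction of $y$ to $\omega$ is still sparse, so

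$$\mathbf w+\sum_iu_i(e_{a_i}-e_{a_i'})\in\mathcal N(\omega).$$

The vectors $e_{a_i}-e_{a_i'}$ form a basis of the zero-sum hyperplane. For fixed $\omega$ and $\mathbf w$, the displayed relation therefore holds only for a Lebesgue-null set of $(u_i)$. By the multivariate Mecke formula, the expected number of tuples satisfying it is zero. There are only finitely many oriented trees, so the lemma follows. ∎

*Proof of Theorem 2.3, part 1.* Draw a second copy of the system, conditionally independent of the first given $(F,Z)$. It suffices to show that the stated quantities agree in the two copies.

The atoms of $Z$ are distinct. So we can relabel the second copy in such a way that species $l$ has sum $z_l$ in both. Write $\lambda'$, $\xi'$, $x'$ and $\Phi'$ for the relabelled copy, and $\mathcal K$, $\mathcal K'$ for the two cores. Consider the graph on the species with edges $\{x_k,x'_k\}$.

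Given $\lambda$, Lemma 7.2 holds simultaneously for all choices of colours as disjoint finite or cofinite sets of species. The colouring $x'$ has limiting frequencies proportional to $\lambda'$ on all such sets.

Suppose the graph has an infinite component. Choose $m$ with $\vartheta T\log m<m-1$, and a connected set of $m-1$ species in that component. Give each of them its own colour, and give all other species colour $m$. Then $x'$ is sparse, has the same sums as $x$, and yields a connected graph. This contradicts Lemma 7.2.

Now let $B$ be a finite component with $|B|\ge2$. Both copies assign the same fine points to $B$, so $\lambda_B=\lambda'_B$. If $B$ were not fused for $\lambda'$, some partition of $B$ would make (7.2) negative for $\lambda'$. With its parts as colours, $x'$ would again contradict Lemma 7.2. So $B\subset\mathcal K'$ by Lemma 7.1, and $B\subset\mathcal K$ by symmetry.

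Let $U$ be the union of these components, so that $U\subset\mathcal K\cap\mathcal K'$. For $l\notin U$ we have $\xi_l=\xi'_l$, and hence $\lambda_l=\lambda'_l$. Also $\lambda_U=\lambda'_U$.

If $U$ is empty, the copies coincide. Otherwise $\Phi-\Phi'$ is constant on the finite supersets of $U$, and (7.3) gives $\mathcal K=\mathcal K'$. In both cases $\kappa$ and $(\lambda_l,\xi_l)_{l>\kappa}$ agree. When $\kappa=1$, the remaining cloud is $F-\sum_{l>1}\xi_l$. ∎

### 7.3. Loss of Information Inside the Core

In this subsection we record only the first $m-1$ colour sums.

**Lemma 7.3 (Colour Sums Have a Density).** *Let $q$ be a strictly positive probability vector on $[m]$, where $m\ge2$. For a partition $\mathcal C$ of $[m]$, let $H_{\mathcal C}$ be the entropy of the $q$-masses of its blocks. Let $c>0$ satisfy $cH_{\mathcal C}>|\mathcal C|-1$ whenever $|\mathcal C|\ge2$. Take a Poisson process with finite sum and with intensity at least $c/s$ near zero, and colour its points independently according to $q$. Then, almost surely, the conditional law of the colour sums given the points is absolutely continuous on $\mathbb R^{m-1}$.*

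*Proof.* Convolution preserves absolute continuity. So it suffices to treat a sub-process with intensity $c(1/s-1/s_0)_+$, for a small $s_0$.

Represent its points as $u_kU_k$. Here $u_1>u_2>\cdots$ is Poisson with intensity $c/u$ on $(0,s_0)$, and the $U_k$ are independent and uniform on $(0,1)$. Condition on $(u_k)$, for which $u_k=e^{-k/c+o(k)}$.

Choose $\varepsilon>0$ such that $H_{\mathcal C}-(|\mathcal C|-1)/c\ge4m\varepsilon$ whenever $|\mathcal C|\ge2$. Let $\mathcal C(i)$ be the block containing $i$. Let $\mathcal T_L$ be the set of colourings $x$ such that

$$\Big|\sum_{k\le n}\log q(\mathcal C(x_k))+nH_{\mathcal C}\Big|\le\varepsilon n+L\quad\text{for all }n\text{ and }\mathcal C.$$

By the law of large numbers, $\mathbb P(\mathcal T_L)\to1$ as $L\to\infty$. Let $\mu_L$ be the part of the conditional law that comes from $\mathcal T_L$. It suffices to show that $\mu_L$ is absolutely continuous.

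Take $x\in\mathcal T_L$ and an independent colouring $x'$, and add the edges $\{x_k,x'_k\}$ in order. Components merge at almost surely finite times $k_1<\dots<k_{m-1}$. Put $k_0=0$. Let $\mathcal C_i$ be the partition into components just before time $k_i$, which has $m-i+1$ blocks.

For $k_{i-1}<k<k_i$ we must have $x'_k\in\mathcal C_i(x_k)$. So a prescribed sequence $(k_i,\mathcal C_i)_i$ has probability at most

$$C\exp\Big(-\sum_i(k_i-k_{i-1})H_{\mathcal C_i}+2m\varepsilon k_{m-1}\Big).$$

Now fix both colourings. The merging edges form a tree. So the difference of the two sum vectors is an affine function of $(U_{k_i})_i$ with Jacobian $\pm\prod_iu_{k_i}$. Since $\sum_ik_i=\sum_i(k_i-k_{i-1})(m-i)$, this difference has norm at most $r$ with probability at most

$$Cr^{m-1}\exp\Big(\sum_i(k_i-k_{i-1})\frac{m-i}{c}+m\varepsilon k_{m-1}\Big).$$

The product of the two bounds is at most $Cr^{m-1}e^{-m\varepsilon k_{m-1}}$, which is summable over all sequences. Therefore

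$$\mathbb E\int\mu_L(B(y,r))\,\mu_L(dy)\le Cr^{m-1},$$

where $B(y,r)$ is the ball of radius $r$ about $y$. By Fatou's lemma, almost surely $\liminf_{r\downarrow0}r^{1-m}\mu_L(B(y,r))<\infty$ for $\mu_L$-almost every $y$. This implies absolute continuity [13, Theorem 2.12]. ∎

*Proof of Theorem 2.3, part 2.* Let $\mathcal H$ be generated by $F$ and $(\xi_l)_{l>m}$. It determines $\xi_1+\dots+\xi_m$, $\lambda_{[m]}$ and $(\lambda_l)_{l>m}$. Given $\mathcal H$ and $\lambda$, the points of $\xi_1+\dots+\xi_m$ have independent species with law $q_l=\lambda_l/\lambda_{[m]}$.

On $E_m$, the entropy condition of Lemma 7.3 holds for some finite $c<\vartheta\lambda_{[m]}$. For $\vartheta<\infty$ this follows from Lemma 7.1, and for $\vartheta=\infty$ any large $c$ will do. So on $E_m$, the vector $z_{<m}=(z_1,\dots,z_{m-1})$ has a density given $(\mathcal H,\lambda)$.

The law of $\lambda_{<m}$ given $\mathcal H$ is its law given $\lambda_{[m]}$ and $(\lambda_l)_{l>m}$, which also has a density. Hence, given $\mathcal H$, the joint law of $(\lambda_{<m},z_{<m})$ restricted to $E_m$ is absolutely continuous.

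By part 1, $E_m$ is determined by $(F,Z)$, which is in turn determined by $(\mathcal H,z_{<m})$. So on $E_m$, the vector $\lambda_{<m}$ has a density given $(\mathcal H,z_{<m})$, and therefore given $(F,Z)$.

For the second claim, condition on $\lambda$ and choose an integer $n$ with $c<(1-1/n)\vartheta\lambda_{[m]}$. Assign the points of $\xi_1+\dots+\xi_m$ to $n$ classes, uniformly and independently of everything else. Condition also on $\mathcal H$ and on the classes. By Lemma 7.3, the colour sums of the points outside class $i$ have a density $h_i$.

Let $s_k$ lie in class $i$. The laws of $z_{<m}$ given $x_k=l$, for $l\le m$, are translates of one measure by vectors of length at most $s_k$. That measure has $h_i$ as a convolution factor. Under the present conditioning, Bayes' formula therefore gives

$$\mathbb E\big|\mathbb P(x_k=l\mid z_{<m})-q_l\big|\le\max_{i\le n}\sup_{|v|\le2s_k}\|h_i(\cdot+v)-h_i\|_1.$$

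The right side tends to zero, by continuity of translation in $L^1$. The classes are independent of the species, so the conditional probability on the left equals $\mathbb P(x_k=l\mid\mathcal G)$. This proves the claim. ∎

*Proof of Theorem 2.3, part 3.* Let $\Sigma_m(F)\subset\mathbb R^m$ be the compact set of sum vectors of $m$ disjoint subsets of $F$. By (7.1), for $c>\vartheta T$ and large $n$ it is covered by $(m+1)^n$ cubes of side $e^{-n/c}$. It is therefore null for all large $m$. The same holds for $F^\circ$, which has the law of $F$.

The vector of the $m$ largest atoms of $Z$ lies in $\Sigma_m(F)$ for every $m$. On the other hand, this vector has a density given $S$, because $(z_{l_1},\dots,z_{l_m},S)$ has a density given $\lambda$ for any distinct indices. So almost surely it lies outside $\Sigma_m(F^\circ)$ for all large $m$. This separates the two laws. ∎
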